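# THE PROJECTION ONTO THE POSITIVE CONE IN WAVELET COORDINATES: BESOV REGULARITY AND SHARP COMPRESSIBILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which rates of best $N$-term wavelet approximation survive the projection onto the nonnegative functions in $H^1_0((0,1)^n)$, taken with the Dirichlet inner product. For wavelets of sufficiently high order, the projection is bounded on the class of rate $s$ exactly for $s<s_n^*$, where $s_1^*=\infty$, $s_2^*=1/2$ and $s_n^*=3/(2n-2)$ for $n\ge3$. Thus the plane is worse than three-dimensional space. The planar obstruction comes from logarithmic capacity and also affects the Euclidean projection of the wavelet coefficients. We further determine, up to its boundary, the range of Besov spaces (defined by odd reflection) on which the $H^1_0$-projection is bounded. This includes integrability exponents below one.

*Key words and phrases.* Wavelets, obstacle problem, Besov regularity, nonlinear approximation, capacity.

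## 1. Introduction

Projected iterations for variational inequalities alternate between applying an operator and projecting onto a convex set. In an adaptive wavelet method, both steps have to keep the iterates sparse. This is well understood for linear operators and for local nonlinearities [6]. The projection onto an obstacle constraint in $H^1_0$ is neither linear nor local.

Rometsch and Urban [16] base an adaptive scheme on this projection; see also [12]. They use two maps: the projection $P$ of functions [16, (6.13)] and the Euclidean projection $P_\Psi$ of coefficient sequences [16, (6.19)]. Their complexity analysis needs the projection to be bounded on the class $\mathcal A^s$ of functions with best $N$-term error $\mathcal O(N^{-s})$. Such a bound is asserted in one dimension for $s$ up to $2$, and the method is expected to carry over to higher dimensions [16, Lemmas 6.3, 6.4 and Section 7]. We ask for which $s$ the bound is actually true.

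In this paper, we answer this question for $P$ on the unit cube with the Dirichlet inner product. For rates $s$ within the range covered by the basis, $P$ is bounded on $\mathcal A^s$ if and only if $s<s_n^*$ (Theorem 6.1):

| dimension | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| $s_n^*$ | $\infty$ | $1/2$ | $3/(2n-2)$ |
| limiting effect | none | logarithmic capacity | free boundary |

In the plane, the free boundary alone would allow every rate below $3/2$. Nevertheless, some inputs have all algebraic rates while their projection has no rate above $1/2$. This happens for $P$ and for $P_\Psi$ (Theorem 5.4).

For $n\ne2$, the positive part comes from a mapping theorem in Besov spaces (Theorem 4.7). For $n\ge2$ and $0<p<\infty$, it says that $P$ is bounded on $B^\alpha_q(L_p)$ if
$$\max\{2/p,\ 2+n(1/p-1)\}<\alpha<2+1/p .$$
For $n=1$, the lower bound is $1/p$. Neither bound can be improved. No sign condition on the data and no regularity of the free boundary are assumed. In the plane, the spaces relevant for adaptivity lie exactly on the line $\alpha=2/p$, and we need a separate Hardy-type inequality on trees.

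The model for this theorem is the $L_2$-projection $v\mapsto\max\{v,0\}$. Its Besov threshold $1+1/p$ was found by Bourdaud and Meyer [3] and Oswald [14]; see [19, Section 25] for $p<1$. For the obstacle problem, $W^{2,p}$ estimates are classical [13], and Brezis and Kinderlehrer [4] showed that $\Delta u$ is locally of bounded variation for smooth data. Besov regularity of order $\alpha<2$ has been transferred from the obstacle to the solution for broad classes of quasilinear operators, e.g. [10, 11]. We know of no earlier result for the obstacle problem with $p<1$, nor of the planar threshold. Adaptivity-scale regularity for the $p$-Laplacian is studied in [2, 8]. From [2] we take the general plan of summing local comparison estimates over cubes. Our count of free boundary cubes uses an argument of Caffarelli [5].

Sections 2 and 3 fix the setting. Section 4 contains the Besov theorem, Section 5 treats the plane, and Section 6 derives the compressibility. We write $A\lesssim B$ if $A\le CB$ with a constant independent of the functions and scales involved, and $A\sim B$ for a two-sided bound. The mean of $z$ over a set $E$ is $\langle z\rangle_E$.

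## 2. Projections and Obstacle Problems

Let $\Omega=(0,1)^n$, $V=H^1_0(\Omega)$, $\|v\|=\|\nabla v\|_{L_2(\Omega)}$ and $\mathcal K=\{v\in V:v\ge0\}$. Let $a$ be an equivalent inner product on $V$, and let $T$ be the associated projection onto $\mathcal K$. It is Lipschitz, and $u=Tv$, $w=u-v$ are characterized by
$$u\in\mathcal K,\qquad a(w,z)\ge0\quad\forall z\in\mathcal K,\qquad a(w,u)=0. \tag{2.1}$$
We call $T$ *bounded on* a space $X$ if $\|Tv\|_X\lesssim\|v\|_X$ for all $v\in V\cap X$. For $a(u,v)=(\nabla u,\nabla v)$ we write $T=P$. In this case $w$ solves the obstacle problem with obstacle $-v$. It also does so on every box in $\Omega$, with its own boundary values.

We use the following facts [13, 15]. Let $\bar w\in H^1(R)$ solve the obstacle problem for the Laplacian on a box $R$ with obstacle $\chi$.

**(O.1)** $\bar w$ is superharmonic. If $z\in H^1(R)$ is superharmonic, $z\ge\chi$ in $R$ and $z\ge\bar w$ on $\partial R$, then $z\ge\bar w$.

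**(O.2)** If $\chi=-\pi$ is a polynomial, then $\bar u=\bar w+\pi\ge0$ is locally $C^{1,1}$ and
$$\Delta\bar u=(\Delta\pi)\,1_{\{\bar u>0\}},\qquad 0\le-\Delta\bar w\le(\Delta\pi)_+ . \tag{2.2}$$
For $R''\Subset R'\subset R$ we have $\|\bar u\|_{C^{1,1}(R'')}\lesssim\|\bar u\|_{L_\infty(R')}+\|\Delta\pi\|_{C^1(R')}$.

**(O.3)** If in addition $\Delta\pi\ge1/2$, $\bar u(x)>0$ and $B(x,r)\Subset R$, then $\sup_{B(x,r)}\bar u\ge r^2/(4n)$.

## 3. Besov Spaces and Wavelets

3.1. **Besov spaces.** We extend functions from $\Omega$ to $\mathbb R^n$ so that they are odd and $2$-periodic in each variable. By $B^\alpha_q(L_p)$ we mean the periodic Besov space, always with
$$0<p<\infty,\qquad 0<q\le\infty,\qquad \alpha>n(1/p-1)_+ .$$
Fix an integer $m\ge2$ with $m+1>\alpha$, and let $\mathcal P_m$ be the polynomials of degree at most $m$.

For $j\ge1$, let $\mathcal Q_j$ consist of the cubes $x+(-2^{-j},2^{-j})^n$, $x\in2^{-j}\mathbb Z^n$, modulo the period. For nonnegative numbers $X(Q)$ set
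$$[X]_j=\Big(2^{-jn}\sum_{Q\in\mathcal Q_j}X(Q)^p\Big)^{1/p},\qquad \|X\|_{\alpha,p,q}=\big\|(2^{j\alpha}[X]_j)_{j\ge1}\big\|_{\ell_q}. \tag{3.3}$$
We need two standard characterizations; see [18, Theorem 3.5.1] and [20, Chapter 1]. With $\operatorname{osc}(z,Q)=\inf_{\pi\in\mathcal P_m}\langle|z-\pi|\rangle_Q$, the first is
$$\|z\|_{B^\alpha_q(L_p)}\sim\|z\|_{L_1}+\|\operatorname{osc}(z,\cdot)\|_{\alpha,p,q}. \tag{3.4}$$
For the second, expand $z=\sum_{i\ge0}z_i$, $z_i=\sum_{|\nu|=i}c_\nu\eta_\nu$, in $L_\infty$-normalized Daubechies wavelets of high order, in particular of class $C^{m+1}$. Level $0$ includes the scaling functions. Summing over one period, we have
$$\|z\|_{B^\alpha_q(L_p)}\sim\big\|(2^{i\alpha}[c]_i)_{i\ge 0}\big\|_{\ell_q},\qquad [c]_i=\Big(2^{-in}\sum_{|\nu|=i}|c_\nu|^p\Big)^{1/p}. \tag{3.5}$$

Suppose that $z$ is supported within distance $\rho\le1$ of boundedly many axis-parallel planes of codimension $k$ per period, and that $|D^lz|\lesssim\rho^{-l}$ for $l\le m+1$. Then $[\operatorname{osc}(z,\cdot)]_j\lesssim2^{-jk/p}(2^j\rho)^k$ if $2^j\rho\le1$, and $[\operatorname{osc}(z,\cdot)]_j\lesssim\rho^{k/p}(2^j\rho)^{-m-1}$ otherwise. Hence
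$$\|z\|_{B^\alpha_q(L_p)}\lesssim\rho^{k/p-\alpha}. \tag{3.6}$$

3.2. **Sparsity classes.** Let $\Psi=\{\psi_\lambda\}$ be a Riesz basis of $V$, let $|\lambda|$ denote the level, and let $\mathbf v=(v_\lambda)$ be the coefficients of $v$. Throughout, $s$ and $\tau$ are related by $1/\tau=s+1/2$. We consider three assumptions.

**(B.1)** The function $\psi_\lambda$ and the functional $v\mapsto v_\lambda$ are supported in a common ball of radius $\lesssim2^{-|\lambda|}$. There is a continuous, compactly supported $\psi\ne0$ of mean zero such that $\Psi$ contains, on level $j$, every $2^{j(n/2-1)}\psi(2^j\cdot-k)$, $k\in\mathbb Z^n$, supported in $\Omega$ at distance at least $C2^{-j}$ from $\partial\Omega$.

**(B.2)** For some $\epsilon\in(0,1/2)$ and all $|t|\le\epsilon$, we have $\|v\|^2_{H^{1+t}}\sim\sum_\lambda2^{2t|\lambda|}|v_\lambda|^2$.

**(B.3)** For some $\bar s>0$ and all $0<s<\bar s$, we have $\|\mathbf v\|_{\ell_\tau}\sim\|v\|_{B^{1+ns}_\tau(L_\tau)}$.

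Odd folding of the symmetric biorthogonal wavelets of [7] gives such bases with $\bar s$ as large as desired. The projection for $a(u,v)=\sum u_\lambda v_\lambda$ is denoted by $P_\Psi$.

Let $v_N^*$ be the $N$-th largest of the $|v_\lambda|$, and let $\sigma_N(v)$ be the best $N$-term error in $V$. We define $\mathcal A^s$ by
$$\|v\|_{\mathcal A^s}=\|\mathbf v\|_{\ell^w_\tau}=\sup_{N\ge1}N^{1/\tau}v_N^*\sim\sup_{N\ge0}(N+1)^s\sigma_N(v),$$
see [9]. The following is an instance of nonlinear interpolation [17].

**Lemma 3.1.** *If $\|Tv\|_{\mathcal A^s}\lesssim\|\mathbf v\|_{\ell_\tau}$, then $T$ is bounded on $\mathcal A^r$ for all $0<r<s$. In particular, this holds if $T$ is bounded on $\mathcal A^s$.*

*Proof.* Let $\|v\|_{\mathcal A^r}=1$, and let $y$ consist of the $N$ largest terms of $v$. Then $\|v-y\|\lesssim N^{-r}$ and $\|\mathbf y\|_{\ell_\tau}\lesssim N^{s-r}$. Hence $\sigma_N(Tv)\le\|Tv-Ty\|+\sigma_N(Ty)\lesssim N^{-r}$. □

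## 4. Besov Regularity of the Projection

In Subsections 4.1–4.4, $v$ is smooth, odd and periodic, $u=Pv$ and $w=u-v$.

4.1. **A recursion over cubes.** Let $\theta=2^{-h}\le1/8$ be a small parameter. Constants that depend on $\theta$ are written $C_\theta$.

The *children* of $Q\in\mathcal Q_j$ are the cubes $Q'\in\mathcal Q_{j+h}$ with centre in the closure of the concentric cube $\frac12Q$. They lie in $\frac58Q$ and have bounded overlap, and there are $\lesssim\theta^{-n}$ of them. Every cube of level greater than $h$ is a child.

A cube is a *boundary cube* if it meets a hyperplane $\{x_l\in\mathbb Z\}$. It is then symmetric about each such hyperplane that it meets. All other cubes are *interior*. Any cube has $\lesssim\theta^{1-n}$ boundary children, and an interior cube has none. By reflection, it suffices to consider cubes that meet $\Omega$.

**Lemma 4.1.** *Suppose that, for every $Q$, the sum over its children satisfies*
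$$\theta^n\sum_{Q'}X(Q')^p\le\tfrac12\theta^{\alpha p}X(Q)^p+C_\theta Y(Q)^p. \tag{4.7}$$
*Then $\|X\|_{\alpha,p,q}\le C_\theta\big(\|Y\|_{\alpha,p,q}+\max\{X(Q):Q\in\mathcal Q_j,\ j\le h\}\big)$.*

*Proof.* The numbers $x_j=(2^{j\alpha}[X]_j)^p$ and $y_j=(2^{j\alpha}[Y]_j)^p$ satisfy $x_{j+h}\le\frac12x_j+C_\theta y_j$. Iterate, and use that convolution with a decaying geometric sequence is bounded on $\ell_{q/p}$. □

4.2. **Comparison with polynomial obstacles.** For a bounded function $e$ on $Q$ define
$$\|e\|_{*,Q}=\inf\{\langle U\rangle_Q:\ U\in H^1(Q)\text{ superharmonic},\ U\ge|e|\}.$$
This is a norm, and $\langle|e|\rangle_Q\le\|e\|_{*,Q}\le\sup_Q|e|$. For $Q\in\mathcal Q_j$, let $\pi_Q$ be the $L_2(Q)$-projection of $v$ onto $\mathcal P_m$, and set
$$D(Q)=\|v-\pi_Q\|_{*,Q},\qquad g_Q=4^{-j}\Delta\pi_Q,\qquad G(Q)=\sup_Q|g_Q|.$$
The supremum of the $L_2(Q)$-projection of any $e$ is $\lesssim\langle|e|\rangle_Q$. Therefore $D(Q)\lesssim\inf_{\pi\in\mathcal P_m}\|v-\pi\|_{*,Q}$. For a child $Q'$, the polynomial $\pi_{Q'}-\pi_Q$ is the $L_2(Q')$-projection of $v-\pi_Q$. Markov's inequality then gives
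$$\sup_{Q'}|g_{Q'}-\theta^2g_Q|\le C_\theta D(Q),\qquad G(Q')\le\theta^2G(Q)+C_\theta D(Q). \tag{4.8}$$

**Lemma 4.2.** *For every $Q$ there is $\bar w\in H^1(Q)$ with $\langle|w-\bar w|\rangle_Q\le D(Q)$ and $|\Delta\bar w|\le\sup_Q|\Delta\pi_Q|$. If $Q\subset\Omega$, then $\bar u=\bar w+\pi_Q$ is as in (O.2) with $\pi=\pi_Q$, and $\langle|u-\bar u|\rangle_Q\le2D(Q)$.*

*Proof.* Let $Q\subset\Omega$ and $e=v-\pi_Q$. Let $\bar w$ solve the obstacle problem on $Q$ with obstacle $-\pi_Q$ and boundary values $w+e=u-\pi_Q$. Let $U\ge|e|$ be superharmonic. Then $w+U\ge-\pi_Q$ and $\bar w+U\ge-v$ in $Q$, and $|w-\bar w|\le U$ on $\partial Q$. Two applications of (O.1) give $|w-\bar w|\le U$ in $Q$. The claims follow from this and (2.2).

For a boundary cube, $\pi_Q$ is odd about the hyperplanes that $Q$ meets. Thus $|e|$ is even, and we may take $U$ even by averaging its reflections. Carry out the construction on $Q\cap\Omega$. Then $\bar w$ vanishes on these hyperplanes, and its odd extension has the stated properties. □

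4.3. **Counting cubes.** In the next two lemmas $Q=(-1,1)^n$, so the children have side length $2\theta$. We write $\operatorname{var}_Eg=\sup_Eg-\inf_Eg$.

**Lemma 4.3.** *For $g\in\mathcal P_m$, the number of children with $\operatorname{var}_{Q'}g>\frac14\sup_{Q'}|g|$ is $\lesssim\theta^{1-n}$.*

*Proof.* Assume $g\neq0$. On such a child, $\sup_{Q'}|\partial_lg|\gtrsim\theta^{-1}\sup_{Q'}|g|$ for some $l$. By Markov's inequality, $Q'$ therefore meets $E_l=\{x\in Q:|\partial_lg|\ge c\theta^{-1}|g|\}$ in measure $\gtrsim\theta^n$, for a suitable $c>0$.

On almost every line in direction $l$, the restriction of $g$ has at most $m$ complex zeros. The quotient $|\partial_lg/g|$ is at most $m$ divided by the distance to these zeros. Hence $|E_l|\lesssim\theta$, and bounded overlap gives the claim. □

**Lemma 4.4.** *Let $\bar u$ be as in (O.2) on $Q$, with $\pi\in\mathcal P_m$ and $\frac12\le\Delta\pi\le1$. Put $\bar M(R)=\langle\bar u\rangle_{\frac78R}$ for a cube $R$. There are constants $0<\kappa<1<K$, depending only on $n$, such that:*

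1. *if $\bar M(Q)\le2\kappa$, then $\bar u=0$ on $\frac34Q$;*
2. *if $\bar M(Q)\ge K-1$, then $\bar u\ge1$ on $\frac34Q$;*
3. *if $\bar M(Q)\le K+1$, then the number of children with $\kappa\theta^2/8\le\bar M(Q')\le3K\theta^2$ is $\lesssim\theta^{1-n}$.*

*Proof.* Since $\bar u$ is subharmonic, $\sup_{\frac{13}{16}Q}\bar u\lesssim\bar M(Q)$. Together with (O.3) for $r=1/16$, this gives (1). Harnack's inequality $\sup_{\frac78Q}\bar u\lesssim\inf_{\frac78Q}\bar u+1$ gives (2).

In case (3), Harnack's inequality and (O.2) bound $\bar u$ in $C^{1,1}(\frac34Q)$. As $\bar u\ge0$, Taylor's formula gives $|\nabla\bar u|^2\lesssim\bar u$ on $\frac58Q$. So $\sqrt{\bar u}$ is uniformly Lipschitz there. On a child as in (3), we thus have $\bar u\lesssim\theta^2$ and $|\nabla\bar u|\lesssim\theta$. The lower bound for $\bar M(Q')$ then shows that $\{\bar u>0\}$ fills a fixed proportion of $Q'$. It remains to prove that
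$$E_t=\{x\in\tfrac58Q:\ \bar u>0,\ |\nabla\bar u|<t\}$$
has measure $\lesssim t$.

Following [5], take a cutoff $0\le\zeta\in C_c^\infty(\frac34Q)$ with $\zeta=1$ on $\frac58Q$. Let $\beta_t$ be the truncation to $[-t,t]$. The Lipschitz function $\zeta\beta_t(\partial_l\bar u)$ vanishes on $\{\bar u=0\}$. We may therefore use it to test the equation $\Delta\partial_l\bar u=\partial_l\Delta\pi$ in $\{\bar u>0\}$. This yields $\int_{E_t}|\nabla\partial_l\bar u|^2\lesssim t$ for each $l$. Since $\Delta\bar u\ge1/2$ on $E_t$, we obtain $|E_t|\lesssim t$. □

4.4. **The main estimates.** The first estimate contains all the information about the free boundary.

**Proposition 4.5.** *If $\alpha<2+1/p$, then $\|w\|_{B^\alpha_q(L_p)}\lesssim\|v\|_{L_1}+\|D\|_{\alpha,p,q}$.*

*Proof.* Call $Q$ *flat* if it is interior and $\operatorname{var}_Qg_Q\le\frac12G(Q)$. Then $|g_Q|\ge\frac12G(Q)$ on $Q$. Put $M(Q)=\langle u\rangle_{\frac78Q}$. Call a flat cube $Q\subset\Omega$, and its reflections, *active* if
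$$g_Q>0\quad\text{and}\quad\kappa G(Q)<M(Q)<KG(Q).$$
Let $X_1=G$ on non-flat cubes and $X_2=G$ on active cubes, both being zero otherwise. Let $Z=\operatorname{osc}(w,\cdot)$. We derive a recursion for each of these three families.

*Step 1: non-flat cubes.* Let $Q'$ be an interior child with $\operatorname{var}_{Q'}g_Q\le\frac14\sup_{Q'}|g_Q|$. By (4.8),
$$\operatorname{var}_{Q'}g_{Q'}\le\tfrac14G(Q')+C_\theta D(Q).$$
So either $Q'$ is flat or $G(Q')\le C_\theta D(Q)$.

If $Q$ is flat and $\theta$ is small, all children are of this kind, because $\operatorname{var}_{Q'}g_Q\lesssim\theta G(Q)$. If $Q$ is not flat, Lemma 4.3 and the count of boundary children leave $\lesssim\theta^{1-n}$ exceptions. We estimate those by (4.8) and obtain
$$\theta^n\sum_{Q'}X_1(Q')^p\le C\theta^{1+2p}X_1(Q)^p+C_\theta D(Q)^p. \tag{4.9}$$

*Step 2: active cubes.* Call $Q$ *regular* if it is flat and $D(Q)<\delta G(Q)$, where $\delta=\delta(\theta)>0$ is chosen below. If $Q$ is not regular, then $G(Q)\le X_1(Q)+D(Q)/\delta$. By (4.8), all its children satisfy $X_2(Q')\le C_\theta(X_1+D)(Q)$.

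Let $Q\subset\Omega$ be regular. Rescale so that $Q=(-1,1)^n$ and $G(Q)=1$, and take $\bar u,\bar w$ from Lemma 4.2. By that lemma and (4.8), we can choose $\delta$ so small that:

- $|M-\bar M|\le\kappa\theta^2/8$ for $Q$ and for all its children;
- each $g_{Q'}$ has the sign of $g_Q$, and $\theta^2/4\le G(Q')\le2\theta^2$.

An active child can then exist only if $g_Q>0$, and it satisfies $\kappa\theta^2/8\le\bar M(Q')\le3K\theta^2$. If $Q$ is active, Lemma 4.4(3) shows that it has $\lesssim\theta^{1-n}$ active children. If $Q$ is not active, one of three cases occurs:

- $g_Q<0$. Then $\bar w$ is harmonic by (2.2).
- $g_Q>0$ and $M(Q)\le\kappa$. Then $\bar u=0$ and $\bar w=-\pi_Q$ on $\frac34Q$.
- $g_Q>0$ and $M(Q)\ge K$. Then $\bar u\ge1$ and $\bar w$ is harmonic on $\frac34Q$.

In each case $\Delta^m\bar w=0$ on $\frac34Q$, and no child is active provided $3K\theta^2<1$. Altogether,
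$$\theta^n\sum_{Q'}X_2(Q')^p\le C\theta^{1+2p}X_2(Q)^p+C_\theta(X_1+D)(Q)^p. \tag{4.10}$$

*Step 3: oscillations of $w$.* Put $Y=D+X_1+X_2$. For every $Q$ there is a function $W$ with
$$\Delta^mW=0\ \text{ on }\tfrac34Q,\qquad\langle|w-W|\rangle_{\frac34Q}\le C_\theta Y(Q).$$
Indeed, if $Q$ is regular and not active, take $W=\bar w$. Otherwise $G(Q)\le C_\theta Y(Q)$, and we take the harmonic function on $Q$ with the boundary values of $\bar w$. By Lemma 4.2 and the maximum principle, it differs from $\bar w$ by at most $CG(Q)$.

Let $Q\in\mathcal Q_j$ and let $\pi\in\mathcal P_m$ attain $Z(Q)$. Interior estimates for the polyharmonic function $W-\pi$ give
$$\sup_{\frac58Q}|D^{m+1}W|\lesssim2^{j(m+1)}\big(Z(Q)+C_\theta Y(Q)\big).$$
Taylor expansion of $W$ on each child yields $Z(Q')\le C\theta^{m+1}Z(Q)+C_\theta Y(Q)$. Therefore
$$\theta^n\sum_{Q'}Z(Q')^p\le C\theta^{(m+1)p}Z(Q)^p+C_\theta Y(Q)^p. \tag{4.11}$$

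*Step 4: conclusion.* The constants $C$ in (4.9)–(4.11) do not depend on $\theta$. Since $\alpha<2+1/p$ and $\alpha<m+1$, we can fix $\theta$ so that all three inequalities have the form (4.7). On the levels $j\le h$ we have $G\lesssim\|v\|_{L_1}$ and $Z\lesssim\|w\|_{L_1}$.

Note that $\Omega\in\mathcal Q_1$. By (O.1), $0\le w\le U+\sup_\Omega|\pi_\Omega|$ on $\Omega$ for every superharmonic $U\ge|v-\pi_\Omega|$. Hence $\|w\|_{L_1}\lesssim D(\Omega)+\|v\|_{L_1}$. Now apply Lemma 4.1 to $X_1$, $X_2$ and $Z$ in turn, and use (3.4). □

The second estimate concerns capacity. Set
$$\alpha_*(p)=\frac np-(n-2)_+\min\Big\{1,\frac1p\Big\}=\begin{cases}1/p,&n=1,\\ \max\{2/p,\ 2+n(1/p-1)\},&n\ge2.\end{cases} \tag{4.12}$$

**Lemma 4.6.** *If $\alpha>\alpha_*(p)$, then $\|D\|_{\alpha,p,q}\lesssim\|v\|_{B^\alpha_q(L_p)}$.*

*Proof.* Expand $v=\sum v_i$ as in (3.5); the series converges uniformly. Let $S_i(Q)$ be the $\ell_p$-norm of the coefficients of level $i$ whose wavelets meet $Q\in\mathcal Q_j$. Counting overlaps gives $[S_i]_j\lesssim2^{(i-j)_+n/p}[c]_i$. Subtracting a Taylor polynomial of $\sum_{i<j}v_i$, we get
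$$D(Q)\lesssim\sum_{i<j}2^{-(j-i)(m+1)}S_i(Q)+\Big\|\sum_{i\ge j}v_i\Big\|_{*,Q}. \tag{4.13}$$

Let $|\nu|=i\ge j$ and $\gamma=2^{-(i-j)(n-2)_+}$. Then $\|\eta_\nu\|_{*,Q}\lesssim\gamma$. For $n\le2$, use a constant majorant. For $n\ge3$, use $C\min\{1,(2^i|x-x_\nu|)^{2-n}\}$ with $x_\nu\in\operatorname{supp}\eta_\nu$.

For $p\le1$, this gives $\|v_i\|_{*,Q}\lesssim\gamma S_i(Q)$. For $p>1$, majorize the terms with $|c_\nu|\le t$ by a single constant and treat the others individually:
$$\|v_i\|_{*,Q}\lesssim t+\gamma t^{1-p}S_i(Q)^p .$$
The choice $t=\gamma^{1/p}S_i(Q)$ gives the bound $\gamma^{1/p}S_i(Q)$. With $r=\min\{p,1\}$, we conclude in both cases that
$$[D]_j^r\lesssim\sum_{i<j}\big(2^{-(j-i)(m+1)}[c]_i\big)^r+\sum_{i\ge j}\big(2^{(i-j)\alpha_*(p)}[c]_i\big)^r .$$
After multiplication by $2^{j\alpha r}$, this is a convolution with a geometrically decaying sequence, since $\alpha_*(p)<\alpha<m+1$. The claim follows from (3.5). □

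4.5. **The mapping theorem.** We first record a family of exact solutions. Let $b(x)=(1-|x|^2)_+^2$. Let $F\in C_c^\infty(B(0,2))$ be the product of
$$\Delta(1-|x|^2)^2=4(n+2)|x|^2-4n$$
with a nonnegative cutoff equal to $1$ on $B(0,1)$. Then $F-\Delta b$ is nonnegative and vanishes where $b>0$. Given disjoint balls $B(x_k,2r_k)\subset\Omega$, define $u,v\in V$ by
$$u=\sum_kr_k^2\,b\Big(\frac{x-x_k}{r_k}\Big),\qquad\Delta v=\sum_kF\Big(\frac{x-x_k}{r_k}\Big). \tag{4.14}$$
By (2.1), $u=Pv$.

Suppose that $Q\in\mathcal Q_j$ and that the sphere $\partial B(x_k,r_k)$ meets the closure of $\frac12Q$. If $2^{-j}\le c_0r_k$ with $c_0$ small, then $Q\subset B(x_k,2r_k)$. On $Q$ we have $u=4d_+^2+\mathcal O(8^{-j}/r_k)$, where $d$ is the signed distance to a tangent plane that meets the closure of $\frac12Q$. By compactness, after rescaling $Q$ to unit size, such functions $d_+^2$ stay at a positive distance from $\mathcal P_m$. Consequently,
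$$\operatorname{osc}(u,Q)\gtrsim4^{-j}\quad\text{for }\gtrsim(2^jr_k)^{n-1}\text{ cubes }Q\in\mathcal Q_j\text{ in }B(x_k,2r_k). \tag{4.15}$$

**Theorem 4.7.** *Let $0<p<\infty$, $0<q\le\infty$ and $\alpha>n(1/p-1)_+$. If $\alpha_*(p)<\alpha<2+1/p$, then $P$ is bounded on $B^\alpha_q(L_p)$. If $\alpha<\alpha_*(p)$ or $\alpha>2+1/p$, it is not.*

*Proof.* For smooth $v$, combine Proposition 4.5 and Lemma 4.6. A general $v\in V\cap B^\alpha_q(L_p)$ is the limit in $V$ of its smooth, symmetric Fourier truncations. These are odd, and their Besov norms are $\lesssim\|v\|_{B^\alpha_q(L_p)}$. The continuity of $P$ on $V$ and Fatou's lemma in (3.4) give the bound for $v$.

Next take a single ball in (4.14). Then $v$ is smooth, while $[\operatorname{osc}(u,\cdot)]_j\gtrsim2^{-j(2+1/p)}$ by (4.15). This excludes $\alpha>2+1/p$.

Finally, let $k\in\{\min\{n,2\},n\}$. Let $E$ be the closed $\rho$-neighbourhood of a fixed axis-parallel cube of dimension $n-k$ in $\Omega$; for $k=n$ this is a ball. Choose $v\in V$ as in (3.6) with $v=-1$ on $E$. By (O.1), $w$ dominates the capacitary potential of $E$. Since $E$ stays in a compact subset of $\Omega$, it follows that
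$$\|w\|_{L_1}\gtrsim\operatorname{cap}(E)\gtrsim\rho^{(k-2)_+}/\log(1/\rho).$$
The last bound follows from the capacity of a ball in $\mathbb R^k$ by slicing. If $P$ is bounded, then $\|w\|_{L_1}\lesssim\rho^{k/p-\alpha}$ by (3.6). Letting $\rho\to0$ gives $\alpha\ge k/p-(k-2)_+$. The maximum of these bounds over $k$ is $\alpha_*(p)$. □

## 5. The Planar Case

Let $n=2$. The spaces in (B.3) are now $B^{2/\tau}_\tau(L_\tau)$. They lie on the line $\alpha=\alpha_*(p)$, so Theorem 4.7 decides none of them.

5.1. **A Hardy inequality on trees.** In a finite rooted tree, let $\mathcal T_R$ be the subtree with root $R$. Let $[R,R']$ be the path from $R$ to $R'\in\mathcal T_R$, including both ends. The following proof is modelled on the classical telescoping proof of Hardy's inequality.

**Lemma 5.1.** *Let $1<p\le2$ and $p'=p/(p-1)$, and let $b\ge0$ be a function on a finite rooted tree. For each node $R$ there is a function $x^R\ge0$ on $\mathcal T_R$ such that:*

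1. *$\sum_{S\in[R,R']}x^R_S\ge\sum_{S\in[R,R']}b_S$ for all $R'\in\mathcal T_R$;*
2. *$x^R_S\ge\sum_{S'}x^R_{S'}$ for all $S\in\mathcal T_R$, where $S'$ runs over the successors of $S$;*
3. *$\sum_R(x^R_R)^p\le(p')^p\sum_Rb_R^p$.*

*Proof.* Let $x=x^R$ minimize $\sum_{\mathcal T_R}|x_S|^p$ subject to (1), and let $E_R$ be the minimum. The Kuhn–Tucker conditions give $x\ge0$ and multipliers $\omega\ge0$ on $\mathcal T_R$ with
$$x_S^{p-1}=\sum_{R'\in\mathcal T_S}\omega_{R'},\qquad\sum_{S\in\mathcal T_R}x_S^{p-1}(x_S-b_S)=0.$$
The first identity gives $x_S^{p-1}\ge\sum_{S'}x_{S'}^{p-1}$. This implies (2), because $p-1\le1$. The second identity gives
$$\frac{E_R}{p}=\sum_{S\in\mathcal T_R}\Big(x_S^{p-1}b_S-\frac{x_S^p}{p'}\Big).$$

Let $R_1$ be a successor of $R$ and $y=x^{R_1}$. Multiply the constraints for $y$ by $\omega_{R'}$ and sum over $R'\in\mathcal T_{R_1}$. We obtain $\sum_{\mathcal T_{R_1}}x_S^{p-1}(y_S-b_S)\ge0$. By Young's inequality,
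$$\sum_{S\in\mathcal T_{R_1}}\Big(x_S^{p-1}b_S-\frac{x_S^p}{p'}\Big)\le\sum_{S\in\mathcal T_{R_1}}\Big(x_S^{p-1}y_S-\frac{x_S^p}{p'}\Big)\le\frac{E_{R_1}}p .$$
Writing $\xi_R=x^R_R$, we have shown that
$$\frac1p\Big(E_R-\sum_{R_1}E_{R_1}\Big)\le\xi_R^{p-1}b_R-\frac{\xi_R^p}{p'}.$$
When we sum over $R$, the left side telescopes to a nonnegative number. Hence $\sum\xi_R^p\le p'\sum\xi_R^{p-1}b_R$, and Hölder's inequality gives (3). □

To pass from the tree to the plane, we use the familiar comparison of dyadic and logarithmic potentials, cf. [1].

**Theorem 5.2.** *For $n=2$ and $1<p\le2$, $P$ is bounded on $B^{2/p}_p(L_p)$.*

*Proof.* As before, we may assume that $v$ is smooth. By Proposition 4.5, it suffices to prove $\sum_QD(Q)^p\lesssim\sum_\nu|c_\nu|^p$. The first term of (4.13) is handled as in Lemma 4.6. In the second term we may restrict to levels $i\le I$, by uniform convergence and Fatou's lemma, provided our bound is independent of $I$.

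The dyadic squares of side between $2^{-I}$ and $1/2$ in one period form finitely many trees. For a square $S$ of side $2^{-i}$, let $b_S$ be the sum of $|c_\nu|$ over the wavelets of level $i$ that meet $S$. Then $\sum b_S^p\lesssim\sum|c_\nu|^p$.

Up to a null set, $Q\in\mathcal Q_j$ consists of four dyadic squares $R$ of side $2^{-j}$. Fix one of them and take $x=x^R$ from Lemma 5.1. By (1), almost everywhere on $R$,
$$\Big|\sum_{j\le i\le I}v_i\Big|\lesssim\sum_{S\in\mathcal T_R}b_S1_S\le\sum_{S\in\mathcal T_R}x_S1_S .$$
Spread the mass $x_S-\sum_{S'}x_{S'}\ge0$ uniformly over each $S\in\mathcal T_R$. The resulting measure $\mu$ has total mass $x^R_R$ and satisfies $\mu(S)\ge x_S$. Two points $y,z\in R$ lie together in at most $\log_2(2^{3-j}/|y-z|)$ squares of $\mathcal T_R$. Therefore
$$\sum_{S\in\mathcal T_R}x_S1_S(y)\le U(y):=\int\log_2\frac{2^{3-j}}{|y-z|}\,d\mu(z).$$
The function $U$ is superharmonic, of class $C^1$ and nonnegative on $Q$, and $\langle U\rangle_Q\lesssim x^R_R$. Adding the four majorants gives
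$$\Big\|\sum_{j\le i\le I}v_i\Big\|_{*,Q}\lesssim\sum_Rx^R_R .$$
Each square $R$ is used by four cubes $Q$, so Lemma 5.1(3) finishes the proof. □

5.2. **Loss of sparsity.** In this subsection we assume only (B.1) and (B.2), and $T$ is either $P$ or $P_\Psi$. The idea is that lifting one wavelet of level $L$ into $\mathcal K$ costs about $L$ coefficients of size $1/L$.

Fix a smooth $\phi$ with $1_{B(0,1)}\le\phi\le1_{B(0,2)}$, and set $\phi_{x,i}=\phi(2^i(\cdot-x))$. For fixed $x$, the gradients of the $\phi_{x,i}$ are mutually orthogonal and have equal $L_2$-norms. Let $I(L)=\mathbb Z\cap[L/3,2L/3]$.

Let $x\in\Omega$ and let $L$ be large. By (B.1), there is a basis function $\psi_\lambda$ of level $L$, which we call a *spike at $x$*, such that
$$\psi_\lambda\le-c\ \text{ on a disc }\omega,\qquad|\psi_\lambda|\le C\phi_{x,i}\quad\text{for all }i\in I(L). \tag{5.16}$$
Here $\omega\subset B(x,C2^{-L})$ has radius $\sim2^{-L}$, and $c,C>0$ are fixed.

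The means of $z\in V$ over two concentric circles of radii $r<r'$ differ by at most $(\log(r'/r)/2\pi)^{1/2}$ times the $L_2$-norm of $\nabla z$ on the annulus. Together with Poincaré's inequality, this gives, for any fixed disc $B\subset\Omega$ centred at $x$ and all large $L$,
$$|\langle z\rangle_\omega-\langle z\rangle_B|\lesssim\sqrt L\,\|\nabla z\|_{L_2(B)}. \tag{5.17}$$

**Lemma 5.3.** *Let $0<\tau\le1$, let $x_1,\dots,x_J\in\Omega$ be distinct, and let $L_1,\dots,L_J$ be sufficiently large in terms of these data. For $w\in V$ put $z_{k,i}=a(w,\phi_{x_k,i})$, where $k\le J$ and $i\in I(L_k)$. Then*
$$\|z\|_{\ell_2}\lesssim\|w\|,\qquad\|z\|_{\ell_\tau}\lesssim\|\mathbf w\|_{\ell_\tau},\qquad\|z\|_{\ell_1^w}\lesssim\|w\|_{\mathcal A^{1/2}}, \tag{5.18}$$
*with constants independent of $J$, the points and the levels.*

*Proof.* For large $L_k$, the $\phi_{x_k,i}$ are orthogonal in $V$. Bessel's inequality and the equivalence of the inner products give the first bound.

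We have $\|\phi_{x,i}\|_{H^{1+t}}\lesssim2^{ti}$ for $t=\pm\epsilon$. By (B.2), for either inner product,
$$|a(\psi_\lambda,\phi_{x_k,i})|\lesssim2^{-\epsilon|i-|\lambda||}.$$
If $|\lambda|$ exceeds a level $j_0$ depending on the points, then by (B.1) at most one $k$ gives nonzero terms. If $|\lambda|\le j_0$, the sum of the $\tau$-th powers of all terms is $\lesssim J2^{-\epsilon\tau(\min_kL_k/3-j_0)}$, which is at most $1$ for large $L_k$. Thus $\sum_{k,i}|a(\psi_\lambda,\phi_{x_k,i})|^\tau\lesssim1$ for every $\lambda$, and the second bound follows.

The third follows by Marcinkiewicz interpolation between $\ell_{1/2}$ and $\ell_2$. □

**Theorem 5.4.** *Let $n=2$, assume (B.1) and (B.2), and let $T=P$ or $T=P_\Psi$.*

1. *$T$ is not bounded on $\mathcal A^s$ for any $s\ge1/2$.*
2. *There is $v\in\bigcap_{s>0}\mathcal A^s$ such that $Tv\notin\mathcal A^s$ for every $s>1/2$.*

*Proof.* (1) By Lemma 3.1, it suffices to treat $s=1/2$. Fix $J$ distinct points $x_k$ and put $H_J=\sum_{k\le J}1/k$. Let $L$ be a large multiple of $J!$, and let $\psi_{\lambda_k}$ be a spike at $x_k$ of level $L_k=L/k$. Set
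$$v=\sum_{k\le J}\frac{\psi_{\lambda_k}}k,\qquad\Phi=\frac{C'}L\sum_{k\le J}\sum_{i\in I(L_k)}\phi_{x_k,i},\qquad w=Tv-v.$$
Then $\|v\|_{\mathcal A^{1/2}}=1$. By (5.16), $v+\Phi\in\mathcal K$ for a suitable fixed $C'$. The sum defining $\Phi$ has at most $LH_J$ terms, so
$$\|w\|^2\lesssim\|\Phi\|^2\lesssim H_J/L .$$

Choose fixed disjoint discs $B_k$ centred at the $x_k$. The means of $w$ over them tend to zero as $L\to\infty$, whereas $w\ge c/k$ on the disc of the $k$-th spike. By (5.17), for large $L$,
$$\|w\|^2\gtrsim\sum_k\frac1{k^2L_k}=\frac{H_J}L .$$
By (2.1), $a(w,w)=-a(w,v)\le a(w,\Phi)$. In the notation of Lemma 5.3, this gives $\sum z_{k,i}\gtrsim H_J$.

Estimate the $L$ largest entries of $z$ by the Cauchy–Schwarz inequality, and the others by the weak $\ell_1$-norm. With (5.18),
$$H_J\lesssim\sqrt L\,\|z\|_{\ell_2}+\|z\|_{\ell^w_1}\log H_J\lesssim\sqrt{H_J}+\|w\|_{\mathcal A^{1/2}}\log H_J .$$
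Thus $\|w\|_{\mathcal A^{1/2}}$, and with it $\|Tv\|_{\mathcal A^{1/2}}$, is unbounded as $J\to\infty$.

(2) Let $\mathcal X$ be the complete metric linear space of all $v$ with $\mathbf v\in\bigcap_{\tau>0}\ell_\tau$. Fix $\tau<1$ and $A>0$. Let $\mathcal F$ be the set of $v\in\mathcal X$ for which the coefficients of $Tv$ have $\ell_\tau$-norm at most $A$. It is closed by Fatou's lemma. We show that it has empty interior.

Suppose that $v_0$ is an interior point. Then there is $t>0$ such that $v=v_0+t\psi_\lambda\in\mathcal F$ for all $\lambda$. Put $u=Tv$, $w=u-v$, and define $u_0,w_0$ likewise. As $u_0\in H^1_0(\Omega)$, it has a Lebesgue point $x$ with $u_0(x)<ct/2$. Let $\psi_\lambda$ be a spike at $x$ of large level $L$. Then
$$w-w_0=u-u_0-t\psi_\lambda$$
has mean at least $ct/2$ over $\omega$. By (5.17), $\|w-w_0\|^2\gtrsim t^2/L$.

From (2.1) we have $a(w-w_0,u-u_0)\le0$. Using (2.1) again together with (5.16), we get for every $i\in I(L)$
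$$t^2/L\lesssim a(w-w_0,w-w_0)\le-t\,a(w-w_0,\psi_\lambda)\le Ct\,a(w+w_0,\phi_{x,i}).$$
Now (5.18) gives $\|\mathbf w+\mathbf w_0\|_{\ell_\tau}\gtrsim tL^{1/\tau-1}$. This tends to infinity with $L$, contradicting $v,v_0\in\mathcal F$.

By Baire's theorem, some $v\in\mathcal X$ avoids all the sets $\mathcal F$ with rational $\tau<1$ and integer $A$. This $v$ has the required property. □

**Remark 5.5.** For $P$, the loss disappears under slightly stronger assumptions on the input. Let $s<3/2$ and $v\in B^{1+2s}_q(L_p)$ for some $p>\tau$. After moving $p$ closer to $\tau$, Theorem 4.7 applies. Under (B.3), it gives $Pv\in\mathcal A^r$ for all $0<r<\min\{s,\bar s\}$.

## 6. Compressibility of the Projection

We can now answer the question from the introduction. Set
$$s_1^*=\infty,\qquad s_2^*=\frac12,\qquad s_n^*=\frac3{2(n-1)}\quad(n\ge3). \tag{6.19}$$

**Theorem 6.1.** *Assume (B.1)–(B.3), and let $0<s<\bar s$. Then $P$ is bounded on $\mathcal A^s$ if and only if $s<s_n^*$.*

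*Proof.* Put $\alpha=1+ns$ and $p=q=\tau$. For $n\ne2$, the inequality $\alpha>\alpha_*(\tau)$ always holds, and $\alpha<2+1/\tau$ is equivalent to $(n-1)s<3/2$. For $n=2$, the condition $s<1/2$ means $1<\tau<2$. By Theorems 4.7 and 5.2, $P$ is therefore bounded on $B^{1+ns}_\tau(L_\tau)$ whenever $s<s_n^*$. Sufficiency follows from (B.3) and Lemma 3.1, applied with a slightly larger $s$.

Necessity for $n=2$ is Theorem 5.4. Let $n\ge3$ and $s^*=s_n^*<\bar s$. By Lemma 3.1, it suffices to find $v\in\mathcal A^{s^*}$ with $Pv\notin\mathcal A^{s^*}$.

For each $i\ge3$, divide the slab $\{x\in\Omega:2^{2-i}<x_n<2^{3-i}\}$ into $2^{(i-2)(n-1)}$ cubes of side $2^{2-i}$. Take their centres as the points $x_k$ in (4.14), with $r_k=2^{-i}$. Write $v=\sum_iv^{(i)}$, where $\Delta v^{(i)}$ is the contribution of the $i$-th slab.

Choose $s_0<s^*<s_1<\bar s$ close to $s^*$. For $s\in\{s_0,s_1\}$ we have $ns-1>n(1/\tau-1)_+$, since $n\ge3$ and $ns^*>1$. The operator $\Delta^{-1}$ gains two derivatives on odd periodic functions. So (B.3) and (3.6) with $k=1$ give
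$$\|\mathbf v^{(i)}\|_{\ell_\tau}\lesssim\|\Delta v^{(i)}\|_{B^{ns-1}_\tau(L_\tau)}\lesssim2^{i(ns-1-1/\tau)}=2^{i(n-1)(s-s^*)}.$$
Let $N=2^{I(n-1)}$. Approximate $\sum_{i\le I}v^{(i)}$ with $N$ terms using the bound for $s_1$, and $\sum_{i>I}v^{(i)}$ with $N$ terms using the bound for $s_0$. We obtain $\sigma_{2N}(v)\lesssim N^{-s^*}$. Hence $v\in\mathcal A^{s^*}$.

Now consider the sublinear map
$$\mathbf z\mapsto\big(2^{j(1-n/2)}\operatorname{osc}(z,Q)\big)_{j\ge1,\ Q\in\mathcal Q_j}.$$
By (3.4) and (B.3), it is bounded on $\ell_\tau$ for $s=s_0$ and $s=s_1$. By Marcinkiewicz interpolation, it is bounded on $\ell^w_{\tau^*}$, where
$$\frac1{\tau^*}=s^*+\frac12=\frac{n+2}{2(n-1)}.$$
For $z=Pv$ and large $j$, apply (4.15) to all balls in the slabs with $2^{-j}\le c_02^{-i}$. Each of these slabs supplies $\gtrsim2^{j(n-1)}$ cubes. Thus there are $\gtrsim j\,2^{j(n-1)}$ entries of size
$$\gtrsim2^{-j(1+n/2)}=\big(2^{j(n-1)}\big)^{-1/\tau^*}.$$
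Because of the factor $j$, this sequence is not in $\ell^w_{\tau^*}$. So $Pv\notin\mathcal A^{s^*}$. □

The theorem also gives a benchmark, in terms of the data alone, for the Helmholtz obstacle problem considered in [16].

**Corollary 6.2.** *Assume (B.1)–(B.3), and let $0<s<\min\{s_n^*,\bar s\}$ and $\beta\ge0$. Let $f\in H^{-1}(\Omega)$ and $g\in V$ be such that $(-\Delta)^{-1}f$ and $g$ belong to $\mathcal A^s$. Then the minimizer $u$ of $\frac12\|z\|^2+\frac\beta2\|z\|_{L_2(\Omega)}^2-f(z)$ over $\{z\in V:z\ge g\}$ belongs to $\mathcal A^s$.*

*Proof.* By (2.1),
$$u=g+P\big((-\Delta)^{-1}(f-\beta u)-g\big).$$
Write $\mathcal A^0=V$. By (B.3) and the elementary embeddings of periodic Besov spaces, $(-\Delta)^{-1}$ maps $\mathcal A^r$ into $\mathcal A^{\min\{r+1/n,\,s\}}$ for $0\le r\le s$. Start from $u\in V$ and apply Theorem 6.1 finitely many times. □

## 7. Conclusions and Outlook

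For the $H^1_0$-projection on the cube, we have found the exact range of $N$-term rates that is preserved in each dimension, and the Besov range up to its boundary. In one dimension, this establishes for $P$ the sparsity bound needed in [16], at every rate covered by the basis. In the plane, the bound fails for both $P$ and $P_\Psi$ as soon as $s\ge1/2$, whatever the order of the wavelets. A complexity analysis aiming at higher rates in the plane therefore cannot rely on boundedness of the projection in $\ell^w_\tau$.

Our positive results concern $P$ only. They use the comparison principle, which is not available for $P_\Psi$, and we do not know the exact threshold for that map. Apart from Theorem 5.2, we have not settled boundedness on the boundary of the Besov range. Finally, the results describe the exact projection and do not bound the cost of computing it.
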